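# Finite Samples Break Hyperspherical Uniformity: Discrete Optimal Embeddings for Kernel Ridge Probes

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax analyses of self-supervised learning ask which embedding distribution gives a downstream probe the smallest worst-case bias. SPHERE-JEPA showed that, for ridge regression with the exponential dot-product kernel and infinitely many labels, the answer is the uniform distribution on $\mathbb S^{d-1}$. We determine how much of this conclusion survives with $n$ labels. For every sufficiently large $n$, the uniform distribution is not even a local minimizer. When the ridge is small, every minimizer on the sphere is a finite codebook with $\Theta((\log n)^{d-1})$ points. On the circle, for every ridge and away from transition values of $n$, the minimizers are exactly the regular polygons with an explicit number of vertices. We also prove a lower bound on the bias: the best possible improvement over uniformity is $n^{-(1+o(1))\log_2\log n}$, and we identify it up to a power of $\log n$. Finally, for a small ridge and a rotationally invariant kernel whose top eigenfunction is constant, uniformity is exactly optimal for large $n$ if and only if $K^2\preceq AK$ for some constant $A$. The Laplace kernel satisfies this condition, and the exponential kernel does not.

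## 1 Introduction

Several recent self-supervised methods regularize their embeddings toward a prescribed distribution and justify the choice through a downstream minimax problem. LeJEPA [1] argues for an isotropic Gaussian. SPHERE-JEPA [2] admits distributions supported on manifolds and argues for the uniform distribution on the hypersphere.

Of the three criteria in [2], only kernel ridge regression (KRR) with $K(x,y)=e^{\kappa x^\top y}$ selects the sphere. The linear criterion asks for isotropy, and the $k$-NN criterion asks for uniformity on a manifold that is already given. The KRR result is obtained by first letting the number of labels tend to infinity and then optimizing the distribution. The same argument shows that uniformity is a minimizer on the sphere for every rotationally invariant kernel.

In this work, we keep the estimator, the target class and the bias criterion of [2], but optimize at a finite sample size $n$. One might expect the symmetric population minimizer to remain optimal once $n$ is large. For the exponential kernel, it does not. Sampling adds a term of order $1/n$ that rewards non-uniformity. On spherical harmonics of degree above $\log_2 n+O(1)$, this term exceeds the population penalty. For a small ridge, we show that it drives every minimizer to a finite set.

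**Contributions.** *(i)* For a small ridge, we characterize the kernels for which uniformity remains exactly optimal. *(ii)* For the exponential kernel, we construct smooth densities that beat uniformity and prove a nearly matching lower bound for all distributions on the sphere. *(iii)* We find the exact minimizers on the circle. *(iv)* In every dimension, for a small ridge, we prove that all minimizers are discrete and determine their size up to a factor $2^{d-1}+o(1)$.

**Organization.** Section 2 defines the problem and Section 3 discusses earlier work. Section 4 states the results, and Section 5 describes their limitations. Appendices A–D contain the proofs.

## 2 Notation and Setup

Let $\mathbb S=\mathbb S^{d-1}$ with $d\ge2$. Let $\mathcal P$ be the set of Borel probability measures on $\mathbb S$, and let $\sigma$ be the uniform one. We write $d_\ell$ for the dimension of the space of spherical harmonics of degree $\ell$, and $\Pi_M$ for the span of the harmonics of degree at most $M$. Then
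$$d_\ell\asymp \ell^{d-2},\qquad d_{\ell+1}\le d\,d_\ell,\qquad \dim\Pi_M\sim \frac{2M^{d-1}}{(d-1)!}.$$

**Kernels.** Let $K$ be a continuous, positive-definite, $O(d)$-invariant kernel on $\mathbb S$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$. Its eigenvalue on harmonics of degree $\ell$ in $L^2(\sigma)$ is $\nu_\ell\ge0$. Put
$$\mu=\nu_0,\qquad k_*=K(x,x).$$
We assume throughout that $\mu>\nu_\ell$ for all $\ell\ge1$. By the Funk–Hecke formula, this holds for every nonzero kernel with nonnegative values. Products and powers of kernels are pointwise, and $K_1\preceq K_2$ means that $K_2-K_1$ is positive semidefinite.

**Minimax formulation.** Fix a ridge $\lambda>0$. Given a target $g\in\mathcal H$ and independent samples $X_1,\dots,X_n\sim p$, the estimator is
$$\widehat g=\arg\min_{f\in\mathcal H}\ \frac1n\sum_{i=1}^n\bigl(f(X_i)-g(X_i)\bigr)^2+\lambda\|f\|_{\mathcal H}^2 .$$
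Let $T_pf=\int K(x,\cdot)f(x)\,dp(x)$. As in [2], the target class is $\mathcal G_p=\{T_pf:\|f\|_{L^2(p)}\le1\}$. The worst-case integrated squared bias is
$$\mathcal E_n(p)=\sup_{g\in\mathcal G_p}\int\bigl(\mathbb E[\widehat g(x)]-g(x)\bigr)^2\,dp(x).$$
Conditionally centered label noise would not change this quantity. A *minimizer* means a minimizer of $\mathcal E_n$ over $\mathcal P$. One exists by Lemma A.1.

**Constants.** The constants $c,C>0$, the implied constants, and the meaning of "large $n$" depend only on $(K,d,\lambda)$ unless stated otherwise. The constants $c_0,C_0,\theta_0$ are absolute. We call the ridge *small* if
$$\lambda\le c_0\,\mu^2/k_*,$$
where $c_0$ is fixed in Lemma C.2. This condition does not involve $n$.

## 3 Related Work

### 3.1 Optimal embedding and sampling distributions

The closest result is Proposition 4.3 of Nicollier et al. [2]. Its proof replaces $\mathcal E_n$ by the limit $(\lambda\|T_p\|/(\|T_p\|+\lambda))^2$ and uses the convexity of $p\mapsto\|T_p\|$. Our results are consistent with that population statement. The sequel [3] keeps the uniform target and develops further regularizers for it.

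Uniformity is also optimal for classical design criteria in spherical harmonic regression [4]. Briol et al. [5] study the choice of an i.i.d. sampling distribution for kernel quadrature against a fixed measure. In our problem, the same $p$ determines the training sample, the test distribution and the target class. We know of no earlier description of the minimizers of $\mathcal E_n$ for the exponential kernel.

### 3.2 Discrete minimizers on the sphere

Bilyk et al. [6] study pair energies $\iint f(x^\top y)\,dp\,dp$. If $f$ has finitely many positive Gegenbauer coefficients, they show that *some* minimizer is discrete, with size bounded by a dimension count. If $f$ is analytic and not positive definite up to a constant, they show that minimizers have supports with empty interior and are discrete on the circle.

We borrow from this literature the principle that the second variation must be nonnegative on the support of a minimizer, which goes back to Björck [7], and its combination with analyticity. Our lower bound on the number of atoms adapts the argument of Delsarte, Goethals and Seidel for spherical designs [8]. The functional $\mathcal E_n$ is not a pair energy, however, and proving that *every* minimizer is finite in every dimension requires a different argument (Lemma C.1).

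### 3.3 Kernels and multiplication

The inequality $K^2\preceq AK$ says that pointwise multiplication is bounded from $\mathcal H\otimes\mathcal H$ to $\mathcal H$. Giannakis and Montgomery [9] call such spaces reproducing kernel Hilbert algebras. On abelian groups, they identify the condition with subconvolutivity of the spectrum. Here the same condition decides a statistical design problem.

## 4 Optimal Representations at Finite Sample Size

We first ask for which kernels the population conclusion remains exactly true.

**Proposition 4.1 (Kernels that preserve uniformity).**

1. *Suppose that $K^2\preceq AK$ for some $A<\infty$. For every $\lambda>0$ and all large $n$, $\sigma$ is a minimizer. It is the only one if all $\nu_\ell$ are positive.*
2. *Suppose that no such $A$ exists and that the ridge is small. For all large $n$, there is a spherical harmonic $Y$ of positive degree such that $\mathcal E_n((1+sY)\sigma)<\mathcal E_n(\sigma)$ for all sufficiently small $s\ne0$.*

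The first case holds whenever $\sup_{j\ge\ell/2}\nu_j\le C\nu_\ell$ for all $\ell$ (Remark C.3). It therefore includes the Laplace kernel, for which $\nu_\ell\asymp(1+\ell)^{-d}$ [10].

For the rest of this section, let $K(x,y)=e^{\kappa x^\top y}$ with $\kappa>0$. Define the critical degree
$$\ell_n=\log_2\frac{n\lambda^3}{\mu^2},\qquad L=\lfloor\ell_n\rfloor .$$

**Proposition 4.2 (Best improvement over uniformity).** *For every $\lambda>0$ and all large $n$, the distributions*
$$p_s=\bigl(1+s\operatorname{Re}(x_1+ix_2)^{L+2}\bigr)\sigma,\qquad 0<|s|<1,$$
*satisfy $\mathcal E_n(p_s)<\mathcal E_n(\sigma)$. Moreover,*
$$c\,L^{-d}\,\frac{(\kappa/2)^L}{L!}\ \le\ \mathcal E_n(\sigma)-\min_{p\in\mathcal P}\mathcal E_n(p)\ \le\ C\,L^{d/2-1}\,\frac{(\kappa/2)^L}{L!}.$$

Each $p_s$ is isotropic and has a positive smooth density, so it is admissible in [2]. Thus uniformity is optimal on the sphere up to an error smaller than every power of $1/n$, but it is not exactly optimal for any large $n$.

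On the circle, we can identify the minimizers.

**Proposition 4.3 (Regular polygons).** *Let $d=2$, $\lambda>0$ and $\eta>0$. Suppose that $n\ge n_0(\kappa,\lambda,\eta)$ and $\operatorname{dist}(\ell_n,\mathbb Z)\ge\eta$. Then the minimizers are exactly the uniform distributions on the vertices of regular polygons with*
$$N=\Bigl\lceil\log_2\frac{n\lambda^3}{\mu^2}\Bigr\rceil$$
*vertices.*

Doubling the number of labels thus adds one point to the optimal representation. Discreteness persists in every dimension.

**Theorem 4.4 (Optimal representations are finite codebooks).** *Let the ridge be small. For all large $n$, every minimizer $p$ has finite support, and*
$$\dim\Pi_{\lfloor L/2\rfloor-d}\ \le\ |\operatorname{supp}p|\ \le\ \dim\Pi_{L+C}.$$
*In particular, $|\operatorname{supp}p|=\Theta((\log n)^{d-1})$. For arbitrary $\lambda>0$ and large $n$, the lower bound still holds and $\sigma(\operatorname{supp}p)=0$.*

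**Origin of the instability.** Lemma B.4 computes the second variation at $\sigma$ and finds two competing terms. The population term is positive and comparable to the energy of the perturbation under $K$. The sampling term is negative and comparable to its energy under $K^2/n$. Up to a positive factor, the latter is the second variation of the effective dimension $\operatorname{tr}T_p(T_p+\lambda)^{-1}$, which uniformity maximizes.

For the exponential kernel, the two terms at degree $\ell$ have a ratio of order $2^\ell/n$. The unstable degrees therefore grow with $n$, and the terms being compared are smaller than every power of $1/n$. An expansion with an additive $O(n^{-k})$ remainder cannot detect them. We instead bound the remainder relative to the perturbation, in a norm built from all powers of the kernel.

## 5 Conclusion

Whether hyperspherical uniformity is exactly optimal for a kernel probe depends on the kernel. For the exponential kernel with a small ridge, the optimal representations are codebooks of polylogarithmic size.

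The improvement is very small, so it gives no practical reason to replace a uniformity regularizer. Our results keep $d$ and $\lambda$ fixed, do not quantify the threshold on $n$, and concern bias only. The minimization is over normalized embeddings; the lower bound does not cover distributions off the sphere. For $d\ge3$, we have not proved finiteness of the support without the small-ridge assumption.

## A Worst-Case Integrated Squared Bias with $n$ Labels

We normalize the features by setting
$$\psi_x=(T_\sigma+\lambda)^{-1/2}K(x,\cdot),\qquad G(x,y)=\langle\psi_x,\psi_y\rangle,\qquad \Gamma=1+k_*/\lambda .$$
The kernel $G$ has eigenvalues $u_\ell=\nu_\ell/(\nu_\ell+\lambda)$. Hence
$$K/(\lambda+\mu)\preceq G\preceq K/\lambda, \tag{1}$$
and $G(x,x)$ is a constant no larger than $\Gamma$. By the Schur product theorem, inequalities between positive semidefinite kernels may be multiplied.

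For a finite signed measure $h$, put
$$m_h=\int\psi_x\,dh(x),\qquad U_h=\int\psi_x\otimes\psi_x\,dh(x).$$
Write $U=U_\sigma=T_\sigma(T_\sigma+\lambda)^{-1}$ and $u=u_0$. The constant function $e=\sqrt\mu$ is a unit vector of $\mathcal H$, and
$$Ue=ue,\qquad \langle e,\psi_x\rangle=\sqrt u,\qquad U_he=\sqrt u\,m_h .$$
For $X_i\sim p$, define
$$\widehat U_k=\frac1n\sum_{i\le k}\psi_{X_i}\otimes\psi_{X_i},\qquad W_k=(I-U+\widehat U_k)^{-1},$$
$$\overline W_p=\mathbb EW_n,\qquad W_p^\infty=(I-U+U_p)^{-1}.$$
Note that $W^\infty_\sigma=I$.

**Lemma A.1 (Spectral form).** *We have $\mathcal E_n(p)=\lambda^2\beta_n(p)^2$, where*
$$\beta_n(p)=\|U_p^{1/2}\,\overline W_p\,U_p^{1/2}\|$$
*is the spectral radius of $U_p\overline W_p$. Replacing $\overline W_p$ by $W^\infty_p$ gives $\beta_\infty(p)=\|T_p\|/(\|T_p\|+\lambda)$. The function $\beta_n$ attains its minimum on $\mathcal P$.*

*Proof.* Let $\iota:\mathcal H\to L^2(p)$ be the natural map, so that $T_p=\iota^*\iota$ on $\mathcal H$. Let $R=\mathbb E(\widehat T+\lambda)^{-1}$, where $\widehat T$ is the empirical covariance operator. Then $g-\mathbb E\widehat g=\lambda Rg$. The targets are $g=\iota^*f$ with $\|f\|\le1$, so
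$$\mathcal E_n(p)=\lambda^2\|\iota R\iota^*\|^2.$$
This norm is the spectral radius of $T_pR$, which is conjugate to $U_p\overline W_p$ through $(T_\sigma+\lambda)^{1/2}$. The population case is identical.

Since $x\mapsto\psi_x$ is continuous, $U_p$ and $\overline W_p$ are continuous in norm under weak convergence of $p$. Compactness of $\mathcal P$ gives a minimizer. ∎

**Lemma A.2 (Resolvent estimates).** *Let $W=W_k$ with $n-3\le k\le n$. Every realization satisfies*
$$\|W\|\le\Gamma,\qquad \|W-I\|_{\rm HS}\le2\Gamma.$$
*Uniformly in $p$, for each fixed $j\ge1$,*
$$\mathbb E\|W-W_p^\infty\|_{\rm HS}^j=O_j(n^{-j/2}),\qquad \|\mathbb EW-W_p^\infty\|_{\rm HS}=O(1/n).$$

*Proof.* We have $(I+\widehat U_k)^{-1}\preceq W\preceq(I-U)^{-1}=I+T_\sigma/\lambda$. Thus $-\widehat U_k\preceq W-I\preceq T_\sigma/\lambda$, and even the trace norm of $W-I$ is at most $2\Gamma$.

Put $\Delta=\widehat U_k-U_p$. Its mean has norm $O(1/n)$. The usual moment bounds for sums of bounded independent Hilbert-space vectors give $\mathbb E\|\Delta\|_{\rm HS}^j=O_j(n^{-j/2})$. Both estimates now follow from the resolvent identities
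$$W-W_p^\infty=-W\Delta W_p^\infty=-W_p^\infty\Delta W_p^\infty+W_p^\infty\Delta W\Delta W_p^\infty. \tag{2}$$
∎

## B Proofs: Variations of the Bias

We call $t$ a *scale* if
$$t\ge n^{1/4},\qquad \theta:=\Gamma t/n\le 1/20.$$
The estimates below hold for large $n$, uniformly over scales. For a finite signed measure $h$, define
$$q_j(h)=\iint G^j\,dh\,dh=\Bigl\|\int\psi_x^{\otimes j}\,dh\Bigr\|^2,\qquad \|h\|_t^2=\sum_{j\ge0}t^{2-j}q_j(h).$$
The series converges because $q_j(h)\le\Gamma^j\|h\|_{\rm TV}^2$. The quantity $\|h\|_t/t$ decreases with $t$, and
$$\|m_h\|^2=q_1(h)\le\|h\|_t^2/t,\qquad \|U_h\|_{\rm HS}^2=q_2(h)\le\|h\|_t^2 .$$

Let $Y_\ell$ be any harmonic of degree $\ell$ with unit $L^2(\sigma)$ norm, identified with the measure $Y_\ell\sigma$. Let $h_\ell$ be the degree-$\ell$ component of $h$. Mercer's theorem gives
$$q_j(h)=\sum_\ell q_j(Y_\ell)\|h_\ell\|_2^2,\qquad \|h\|_t^2=\sum_\ell\|Y_\ell\|_t^2\,\|h_\ell\|_2^2. \tag{3}$$
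If $h=p-\sigma$, then $h_0=0$ and $\|h_\ell\|_2^2\le d_\ell$.

To control remainders, we assign weights to three kinds of functions of $(x_1,\dots,x_r)\in\mathbb S^r$.

| Function | Weight |
|---|---|
| $\langle a,\psi_{x_i}\rangle$ | $\sqrt t\,\lVert a\rVert$ |
| $\langle\psi_{x_i},B\psi_{x_j}\rangle$ with $i\ne j$ | $t\,\lVert B\rVert$ |
| $\langle\psi_{x_i},B\psi_{x_i}\rangle$ | $t\,\lVert B\rVert_{\rm HS}$ |

The weight of a constant is its absolute value, and the weight of a product is the product of the weights. Let $|F|_*$ be the infimum of the total weight over all representations of $F$ as a series of such products. A series of finite weight converges uniformly, since $t\ge\Gamma$. The quantity $|\cdot|_*$ is subadditive and submultiplicative.

**Lemma B.1 (Contraction bound).** *For finite signed measures $h^1,\dots,h^r$,*
$$\Bigl|\int F\,dh^1\cdots dh^r\Bigr|\le|F|_*\prod_{i=1}^r\frac{\|h^i\|_t}{t}.$$

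*Proof.* It suffices to treat one product. Suppose that $\psi_{x_i}$ occurs $j_i$ times. The integral is a contraction of the tensors $\int\psi^{\otimes j_i}\,dh^i$, whose Hilbert norms are at most $t^{j_i/2}\|h^i\|_t/t$.

Contracting one slot with $a$ multiplies this bound by at most $\|a\|$. Contracting two slots of the same tensor with $B$ multiplies it by at most $\|B\|_{\rm HS}$. Applying $B$ to one slot multiplies it by at most $\|B\|$.

Only contractions between different tensors remain. Merge two tensors at a time, along all their shared slots. By Cauchy–Schwarz, the norm of the result is at most the product of the two norms. ∎

The operator $\overline W_p$ is a polynomial in $p$, so it is also defined for signed measures. All derivatives below are taken in directions of total mass zero.

**Lemma B.2 (Derivatives of the resolvent).** *For $1\le r\le3$ and $p\in\mathcal P$,*
$$\|D^rW_p^\infty[h^1,\dots,h^r]\|\le C\prod_i\|h^i\|_t,$$
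$$\|D^r(\overline W_p-W_p^\infty)[h^1,\dots,h^r]\|\le C\,\frac tn\prod_i\|h^i\|_t .$$

*Proof.* The first derivative in the statement is $(-1)^r$ times the sum of $W_p^\infty U_{h^1}W_p^\infty\cdots U_{h^r}W_p^\infty$ over all orderings of the directions. This proves the first bound.

With $W=W_{n-r}$, we have
$$D^r\overline W_p[h^1,\dots,h^r]=\frac{n!}{(n-r)!}\ \mathbb E\int\Bigl(W^{-1}+\frac1n\sum_{i\le r}\psi_{x_i}\otimes\psi_{x_i}\Bigr)^{-1}dh^1\cdots dh^r. \tag{4}$$
Expand the inverse in a Neumann series, whose terms are indexed by words in $\{1,\dots,r\}$. A word that omits an index integrates to zero. The remaining words of length $r$ give the preceding sum with $W$ in place of $W_p^\infty$, multiplied by $1+O(1/n)$. By Lemma A.2, their expectation differs from $D^rW_p^\infty$ by $O(n^{-1}\prod_i\|U_{h^i}\|)$.

For the longer words, Lemma A.2 gives $|\langle\psi_{x_i},W\psi_{x_j}\rangle|_*\le3\Gamma t$. For $i=j$, this uses the decomposition $W=I+(W-I)$ and the fact that $\|\psi_x\|$ is constant. A matrix element between unit vectors of a word of length $k$ therefore has weight at most $\Gamma(3\Gamma t/n)^k$. Including the prefactor in (4), these words have total weight at most
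$$n^r\,\Gamma\sum_{k>r}(9\theta)^k=O(t^{r+1}/n).$$
Apply Lemma B.1. ∎

**Lemma B.3 (Comparison with the population bias).** *There is $\delta>0$ such that $\beta_n$ is smooth on $\mathcal P_\delta=\{p\in\mathcal P:\|U_p-U\|\le\delta\}$. On this set,*
$$|D^r\beta_n(p)[h^1,\dots,h^r]|\le C\prod_i\|h^i\|_t\qquad(1\le r\le3), \tag{5}$$
*and $D\beta_n(\sigma)=0$. For every $p\in\mathcal P$, with $h=p-\sigma$,*
$$\beta_n(p)-\beta_n(\sigma)\ge c\,q_1(h)-C\,\frac tn\,\|h\|_t^2. \tag{6}$$

*Proof.* The eigenvalue $u$ of $U$ is simple and isolated. Consider the operator-norm ball around $U$ whose radius is one quarter of the spectral gap. On this ball, the Riesz projection defines an analytic simple eigenvalue $\Lambda$, with bounded derivatives of each fixed order [11]. The rest of the spectrum has smaller modulus.

For small $\delta$ and large $n$, both $U_p\overline W_p$ and $U_pW^\infty_p$ lie in this ball when $p\in\mathcal P_\delta$. Hence
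$$\beta_n(p)=\Lambda(U_p\overline W_p),\qquad \beta_\infty(p)=\Lambda(U_pW_p^\infty).$$
The chain rule and Lemmas A.2 and B.2 give (5), as well as
$$|D^2(\beta_n-\beta_\infty)(p)[h,h]|\le C\frac tn\|h\|_t^2 .$$
The first derivatives of $\beta_n$ and $\beta_\infty$ at $\sigma$ are invariant linear functionals. They vanish because the $O(d)$-average of a measure of mass zero is zero. Taylor's theorem now gives, for $p\in\mathcal P_\delta$,
$$|(\beta_n-\beta_\infty)(p)-(\beta_n-\beta_\infty)(\sigma)|\le C\frac tn\|p-\sigma\|_t^2 .$$
This also holds outside $\mathcal P_\delta$, where $\|p-\sigma\|_t>\delta$, because $|\beta_n-\beta_\infty|\le C/n$ everywhere.

Finally, testing $T_p$ on the constant function in $L^2(p)$ gives
$$k_*\ge\|T_p\|\ge\iint K\,dp\,dp=\mu+\iint K\,dh\,dh\ge\mu+\lambda q_1(h).$$
Thus $\beta_\infty(p)-\beta_\infty(\sigma)\ge c\,q_1(h)$, which proves (6). ∎

**Lemma B.4 (Second variation).** *For $h$ of mass zero, let $Q(h)=\frac12D^2\beta_n(\sigma)[h,h]$. Then*
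$$Q(h)=u(1-u)^2\langle m_h,(u-U)^{-1}m_h\rangle-\frac{u^2}{n}\operatorname{tr}\bigl(U_h(I-U)U_h\bigr)+\mathrm{Err}(h), \tag{7}$$
*where the inverse acts on $e^\perp$, and*
$$|\mathrm{Err}(h)|\le\bigl(C_0\theta+Ct^{-1/2}\bigr)\frac{\|h\|_t^2}{n}.$$

*Proof.* Write $m=m_h$, $W'=D\overline W_\sigma[h]$ and $W''=D^2\overline W_\sigma[h,h]$. For $W=W_{n-1}$ or $W_{n-2}$, put $Z=W-I$ and $z=\|Z\|_{\rm HS}$. Define
$$\xi_x=\langle Ze,\psi_x\rangle,\qquad v_x=\sqrt u+\xi_x,\qquad a_x=1+\frac{\langle\psi_x,W\psi_x\rangle}{n}.$$
Then
$$|v_x|_*\le\bar v:=1+\sqrt t\,\|Ze\|,\qquad |a_x-1|_*\le\alpha:=\frac{\Gamma+tz}{n}\le3\theta .$$
Lemma A.2 gives $\mathbb Ez^j=O(n^{-j/2})$ and $\|\mathbb EZ\|_{\rm HS}=O(1/n)$. By (2), $Ze=-\Delta e+O(\|\Delta\|_{\rm HS}^2)$. Computing the covariance of $\Delta e$ yields, in trace norm,
$$\mathbb E[Ze\otimes Ze]=\frac un\,(U-u\,e\otimes e)+O(n^{-3/2}). \tag{8}$$
In particular, $t\,\mathbb E\|Ze\|^2\le2\theta$ and $\mathbb E\bar v^2\le3$. Every fixed moment of $\bar v$ is $O(1)$.

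*Step 1: the first derivative.* For a unit vector $b$, formula (4) and the Sherman–Morrison identity give
$$\langle b,W'e\rangle=-\mathbb E\int\frac{\langle Wb,\psi_x\rangle\,v_x}{a_x}\,dh(x).$$
Replacing $a_x$ by $1$ costs expected weight $O(\sqrt t\,(n^{-1}+tn^{-3/2}))=O(t/n)$. The expected numerator differs from $\sqrt u\,\langle b,\psi_x\rangle$ by weight $O(t/n)$. Lemma B.1 therefore gives
$$W'e=-\sqrt u\,m+O(\|h\|_t/n). \tag{9}$$

*Step 2: the second derivative.* Let $W=W_{n-2}$ and write
$$\rho=\langle\psi_x,W\psi_y\rangle=G+\zeta,\qquad \zeta=\langle\psi_x,Z\psi_y\rangle.$$
We have $|\zeta|_*\le tz$ and $|\rho|_*\le\bar\rho:=t\|W\|\le\min\{t(1+z),\theta n\}$. By the Woodbury identity, the $(e,e)$ entry of the inverse in (4) equals
$$\langle e,We\rangle-\frac{v_x^2}{na_x}-\frac{v_y^2}{na_y}+\frac{2F}{n^2},\qquad F=\frac{v_xv_y\rho-\dfrac{\rho^2}{2n}\Bigl(\dfrac{v_x^2}{a_x}+\dfrac{v_y^2}{a_y}\Bigr)}{a_xa_y-\rho^2/n^2}.$$
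Only the last term survives integration against $h\otimes h$. Thus
$$\tfrac12\langle e,W''e\rangle=(1-1/n)\,\mathbb E\iint F\,dh\,dh .$$

Call a term *negligible* if its expected weight, or the weight of its expectation, is $O(t^{3/2}/n)$. Such a term contributes $O(t^{-1/2}\|h\|_t^2/n)$. Note that $t^2n^{-3/2}\le t^{3/2}/n$.

Let $F_1=v_xv_y\rho-\rho^2(v_x^2+v_y^2)/(2n)$. Expanding the denominators of $F$ as geometric series gives
$$|F-F_1|_*\le C_0\,\bar v^2\bar\rho\,\bigl(\alpha+\bar\rho^2/n^2\bigr).$$
The part containing $\alpha$ is negligible. The other part has expectation at most $C_0\theta t^2/n$, after enlarging $C_0$.

Next, expand
$$v_xv_y\rho=uG+\xi_x\xi_yG+\Bigl[\sqrt u(\xi_x+\xi_y)G+u\zeta+\sqrt u(\xi_x+\xi_y)\zeta+\xi_x\xi_y\zeta\Bigr].$$
The first two terms in the bracket are negligible by the bound on $\mathbb EZ$. The last two are negligible by the bounds on $\mathbb Ez^2$ and $\mathbb Ez^3$. With $G_2(x,y)=\langle\psi_x,U\psi_y\rangle$, equation (8) shows that $\mathbb E[\xi_x\xi_y]G$ equals $uGG_2/n$ up to negligible terms.

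In $\rho^2v_x^2/n$, replacing $\rho$ by $G$ has negligible cost. The term $2\sqrt u\,\xi_xG^2/n$ is also negligible, and $\xi_x^2G^2/n$ has expected weight at most $2\theta t^2/n$. This leaves $uG^2/n$. The same holds with $y$ in place of $x$.

Since $\iint G(G-G_2)\,dh\,dh=\operatorname{tr}(U_h(I-U)U_h)$, we obtain
$$\tfrac12\langle e,W''e\rangle=u\|m\|^2-\frac un\operatorname{tr}\bigl(U_h(I-U)U_h\bigr) \tag{10}$$
up to an error of the size allowed in the lemma.

*Step 3: the eigenvalue.* Expand $U_{\sigma+sh}\overline W_{\sigma+sh}=B_0+sB_1+s^2B_2+\cdots$. The coefficients are
$$B_0=U\overline W_\sigma,\qquad B_1=U_h\overline W_\sigma+UW',\qquad B_2=U_hW'+\tfrac12UW''.$$
By invariance, $\overline W_\sigma=I+O(1/n)$ is scalar on each harmonic space contained in $\mathcal H$. Hence $B_0$ is self-adjoint, with top eigenvector $e$. The second-order perturbation formula [11] reads
$$Q(h)=\langle e,B_2e\rangle+\langle B_1^*e,RB_1e\rangle,$$
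where $Re=0$ and $R=(\beta_n(\sigma)-B_0)^{-1}=(u-U)^{-1}+O(1/n)$ on $e^\perp$.

By (9), up to errors $O(\|h\|_t/n)$,
$$B_1e=\sqrt u\,(I-U)m,\qquad B_1^*e=\sqrt u\,(1-u)m.$$
Also $\langle e,U_hW'e\rangle=-u\|m\|^2+O(\|m\|\,\|h\|_t/n)$. Since $\|m\|\le\|h\|_t/\sqrt t$, all the resulting errors are allowed. Together with (10), the terms involving $m$ sum to
$$-u\|m\|^2+u^2\|m\|^2+u(1-u)\langle m,(I-U)(u-U)^{-1}m\rangle=u(1-u)^2\langle m,(u-U)^{-1}m\rangle .$$
This proves (7). ∎

## C Proofs: Rotationally Invariant Kernels

To make (7) negative, we need $q_2$ to be large compared with $q_1$, while the higher $q_j$ stay controlled. The next lemma obtains this control without enlarging the support of the perturbation.

**Lemma C.1 (Selecting a perturbation).** *Let $h$ have mass zero and satisfy $q_2(h)>\frac t2q_1(h)$. There is a continuous function $f$ such that*
$$0<\|fh\|_t^2\le8\,q_2(fh).$$

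*Proof.* The sequence $q_j(h)(t/2)^{-j}$ tends to zero, vanishes at $j=0$, and is larger at $j=2$ than at $j=1$. It therefore has a positive maximum at some $j=s+2$ with $s\ge0$.

Let $(b_i)$ be an orthonormal basis of $\mathcal H^{\otimes s}$, and put $f_i(x)=\langle b_i,\psi_x^{\otimes s}\rangle$. Parseval's identity gives $\sum_iq_j(f_ih)=q_{j+s}(h)$ for every $j\ge0$. By the choice of $s$,
$$\sum_i\|f_ih\|_t^2=\sum_{j\ge0}t^{2-j}q_{j+s}(h)\le q_{s+2}(h)\sum_{j\ge0}2^{2-j}=8\sum_iq_2(f_ih).$$
Both sides are positive and finite, so some $f_i$ has the required property. ∎

Fix $J\ge0$ such that $u_\ell\le u/2$ for all $\ell>J$.

**Lemma C.2 (Negative directions).** *There are absolute constants $\theta_0,c_0>0$ with the following property. Let $\lambda\le c_0\mu^2/k_*$, let $n$ be large, and let $t=\theta_0n/\Gamma$. If $h$ annihilates $\Pi_{2J}$ and $0<\|h\|_t^2\le9q_2(h)$, then*
$$Q(h)\le-\frac{\|h\|_t^2}{300\,n}.$$

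*Proof.* Take $c_0\le1$. Then $\lambda\le\mu\le k_*$, so $u\ge1/2$ and $\Gamma\le2k_*/\lambda$. Since $m_h$ has only components of degree above $J$, the first term of (7) is at most
$$2(1-u)^2q_1(h)\le\frac{2\lambda^2}{\mu^2}\,\frac{\|h\|_t^2}{t}\le\frac{4c_0}{\theta_0}\,\frac{\|h\|_t^2}{n}.$$

Let $P$ be the orthogonal projection of $\mathcal H$ onto degrees at most $J$. Because $h$ annihilates $\Pi_{2J}$, we have $PU_hP=0$. Self-adjointness then gives $\|(I-P)U_h\|_{\rm HS}^2\ge q_2(h)/2$. Since $I-U\succeq\frac12(I-P)$,
$$u^2\operatorname{tr}\bigl(U_h(I-U)U_h\bigr)\ge\frac{q_2(h)}{16}\ge\frac{\|h\|_t^2}{144}.$$
Consequently,
$$\frac{nQ(h)}{\|h\|_t^2}\le\frac{4c_0}{\theta_0}-\frac1{144}+C_0\theta_0+o(1).$$
Choose $\theta_0\le1/20$ small, and then choose $c_0$ small. ∎

**Proof of Proposition 4.1.** By (1), $K^2\preceq AK$ holds for some $A$ if and only if $G^2\preceq A'G$ holds for some $A'$.

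*Part 1.* We have $q_j\le(A')^{j-1}q_1$ for $j\ge1$. Take $t=n^{1/4}$ and $h=p-\sigma$. Then $\|h\|_t^2\le2tq_1(h)$, and (6) gives
$$\beta_n(p)-\beta_n(\sigma)\ge(c-Cn^{-1/2})\,q_1(h).$$
This proves optimality. If all $\nu_\ell$ are positive, $q_1(h)=0$ forces $h=0$.

*Part 2.* Since $D\beta_n(\sigma)=0$, it suffices to find $\ell\ge1$ with $Q(Y_\ell)<0$.

Suppose first that $u_\ell=0<q_2(Y_\ell)$ for some $\ell$. For this fixed $\ell$ and $t=n^{1/4}$, we have $m_{Y_\ell}=0$ and $\|Y_\ell\|_t=O(1)$. The trace in (7) is at least $(1-u)q_2(Y_\ell)$, so $Q(Y_\ell)\le-c/n$.

Otherwise, the ratios $q_2(Y_\ell)/u_\ell$ with $u_\ell>0$ are unbounded. Take $t=\theta_0n/\Gamma$, and apply Lemma C.1 to a harmonic of positive degree whose ratio exceeds $t/2$. Decomposing the resulting measure by (3), we find a degree $\ell$ such that
$$0<\|Y_\ell\|_t^2\le8q_2(Y_\ell).$$
In the present case, this implies $0<u_\ell\le8\Gamma^2/t$. For large $n$ we must therefore have $\ell>2J$, and Lemma C.2 gives $Q(Y_\ell)<0$. ∎

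**Remark C.3.** Split $K=K_-+K_+$, where $K_-$ contains the degrees below $\ell/2$. Then $K_-^2$ has no component of degree $\ell$, and $K^2-K_-^2\preceq2KK_+$. Write $K=\sum_if_i\otimes f_i$. The degree-$\ell$ eigenvalue of $K^2$ is then at most
$$2\sup_{j\ge\ell/2}\nu_j\ \sum_i\|f_iY_\ell\|_2^2=2k_*\sup_{j\ge\ell/2}\nu_j .$$
This proves the sufficient condition stated after Proposition 4.1.

## D Proofs: The Exponential Kernel

Let $K(x,y)=e^{\kappa x^\top y}$ and put
$$\omega_\ell=\frac{(\kappa/2)^\ell}{(d/2)_\ell},$$
where $(a)_\ell$ is the rising factorial. By the Funk–Hecke and Rodrigues formulas, for $s>0$ the kernel $K^s$ has eigenvalues
$$\nu_\ell(s)=s^\ell\omega_\ell\ \mathbb E\,e^{s\kappa\tau_\ell}, \tag{11}$$
where $\tau_\ell$ has density proportional to $(1-\tau^2)^{\ell+(d-3)/2}$ on $[-1,1]$. The expectation lies in $[1,e^{s\kappa}]$ and tends to $1$ as $\ell\to\infty$ for fixed $s$. Together with (1), this gives
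$$c^jj^\ell\omega_\ell\le q_j(Y_\ell)\le C^jj^\ell\omega_\ell\qquad(j\ge1). \tag{12}$$
The ratios $\omega_{\ell+1}/\omega_\ell$ decrease to zero. Hence, for large $M$, we have $\omega_\ell\ge\omega_M$ for all $\ell\le M$.

**Lemma D.1 (Spectral tails).** *For fixed $b\ge1$ and $1\le M\le\frac32\log_2t$,*
$$\sum_{\ell\ge M}b^{\ell-M}\|Y_\ell\|_t^2\le C_b\,(t+2^M)\,\omega_M .$$

*Proof.* We have $\omega_{M+k}\le\omega_M(\kappa/2)^k/k!$. By (12), the sum is at most
$$\omega_M\sum_{j\ge1}t^{2-j}\bigl(Ce^{b\kappa/2}\bigr)^jj^M.$$
The term $j=1$ contributes at most $C_bt\omega_M$. For $j\ge2$,
$$j^M\le2^M(3/2)^{(j-2)M}\le2^Mt^{0.9(j-2)},$$
so the remaining terms are bounded by a geometric series. ∎

Call $p\in\mathcal P$ *close* if $\|p-\sigma\|_t\le n^{-2}$ for every scale $t$. The close distributions form a convex subset of $\mathcal P_\delta$.

**Lemma D.2 (Localization).** *For large $n$, $p$ is close if $\beta_n(p)\le\beta_n(\sigma)$, or if $p-\sigma$ annihilates $\Pi_L$.*

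*Proof.* Let $h=p-\sigma$, $t=n^{1/4}$ and $M=\lfloor\log_2t\rfloor$. Apply Lemma D.1 to each degree below $M$, and with $b=d$ to the tail. This gives
$$\|h\|_t^2\le Ct\Bigl(\sum_{\ell<M}\omega_\ell\|h_\ell\|_2^2+d_M\omega_M\Bigr).$$
Under the second hypothesis, the sum vanishes. Under the first, the sum is at most $Cq_1(h)$, and (6) gives
$$q_1(h)\le Cn^{-1/2}\bigl(q_1(h)+d_M\omega_M\bigr).$$
In both cases $\|h\|_t^2\le Ct\,d_M\omega_M$, which is smaller than every power of $1/n$. Every other scale $t'$ satisfies $\|h\|_{t'}\le n\|h\|_t$. ∎

Define the remainder
$$\mathcal R(p)=\beta_n(p)-\beta_n(\sigma)-Q(p-\sigma).$$
It vanishes at $\sigma$ together with its first two derivatives. By (5), for close $p$ and every scale $t$,
$$|D^2\mathcal R(p)[h,h']|\le Cn^{-2}\|h\|_t\|h'\|_t. \tag{13}$$

Unless stated otherwise, we now take $t=n^{9/10}$. For $h$ of mass zero, put
$$w_\ell=\omega_\ell+\frac{\|Y_\ell\|_t^2}{n},\qquad [h]^2=\sum_{\ell\ge1}w_\ell\|h_\ell\|_2^2 .$$
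Then $\|h\|_t^2\le n[h]^2$. Since $2^L\asymp n$, Lemma D.1 yields
$$\sum_{\ell\ge M}b^{\ell-M}w_\ell\le C_b\,\omega_M\qquad(1\le M\le L+2). \tag{14}$$
The quadratic form $Q$ is $O(d)$-invariant and continuous for $\|\cdot\|_t$. By Schur's lemma, it is diagonal in the harmonic decomposition. With $\gamma_\ell=Q(Y_\ell)$, we obtain for close $p$ and $h=p-\sigma$,
$$\beta_n(p)-\beta_n(\sigma)=\sum_{\ell\ge1}\gamma_\ell\|h_\ell\|_2^2+O\bigl([h]^2/n\bigr). \tag{15}$$

**Lemma D.3 (Critical degree).** *We have $|\gamma_\ell|\le Cw_\ell$ for all $\ell\ge1$. Uniformly for $1\le\ell\le L+2$,*
$$\gamma_\ell=A_\ell\bigl(1-2^{\ell-\ell_n}+o(1)\bigr),\qquad A_\ell=\frac{u(1-u)^2u_\ell}{u-u_\ell}\asymp\omega_\ell .$$

*Proof.* Apply (7) to $Y_\ell$. The first term is $A_\ell$, and the other two are $O(\|Y_\ell\|_t^2/n)$. This proves the first claim. For $\ell\le L+2$, the error term is $o(w_\ell)=o(\omega_\ell)$ by (14).

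If $\ell\le L/2$, the trace term is $O(2^\ell\omega_\ell/n)=o(\omega_\ell)$ and $2^{\ell-\ell_n}=o(1)$, so the formula holds.

Let $\ell>L/2$. The trace in (7) is the degree-$\ell$ eigenvalue of $G(G-G_2)$. The kernels $G$ and $G-G_2$ have eigenvalues $u_i$ and $u_i(1-u_i)$. Both are at most $\nu_i/\lambda$ and differ from it by $O(\nu_i^2)=O(\nu_i(1/2))$. Therefore
$$0\preceq K^2/\lambda^2-G(G-G_2)\preceq CK^{3/2}.$$
By (11), the trace equals $(1+o(1))2^\ell\omega_\ell/\lambda^2$. Also $A_\ell=(1+o(1))(1-u)^2\omega_\ell/\lambda$. Since $u/(1-u)=\mu/\lambda$, the magnitude of the second term in (7), divided by the first, is
$$(1+o(1))\,\frac{\mu^22^\ell}{n\lambda^3}=(1+o(1))\,2^{\ell-\ell_n}.$$
∎

**Proof of Proposition 4.2.** Uniformly in $p$, $\beta_n(p)$ is bounded above and below by positive constants. Differences of $\mathcal E_n$ are thus comparable to differences of $\beta_n$.

Let $\ell=L+2>\ell_n+1$. Lemma D.3 gives $\gamma_\ell\le-c\omega_\ell$. The function $\operatorname{Re}(x_1+ix_2)^\ell$ is a harmonic of degree $\ell$, bounded by $1$, with squared norm
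$$\frac{\ell!}{2(d/2)_\ell}\asymp L^{1-d/2}.$$
The distribution $p_s$ is close by Lemma D.2, so (14) and (15) give
$$\beta_n(p_s)-\beta_n(\sigma)\le-c\,s^2L^{1-d/2}\,\omega_{L+2}.$$

Conversely, suppose that $\beta_n(p)\le\beta_n(\sigma)$, and let $h=p-\sigma$. Then $p$ is close. For $\ell<L$, Lemma D.3 gives $\gamma_\ell\ge c\omega_\ell$. For $\ell\ge L$, use $\|h_\ell\|_2^2\le d_\ell$ and (14) with $b=d$. Equation (15) becomes
$$\beta_n(p)-\beta_n(\sigma)\ge c\sum_{1\le\ell<L}\omega_\ell\|h_\ell\|_2^2-C\,d_L\omega_L. \tag{16}$$
The stated bounds follow from $d_L\asymp L^{d-2}$, $\omega_{L+2}\asymp L^{-2}\omega_L$ and $\omega_L\asymp L^{1-d/2}(\kappa/2)^L/L!$. ∎

**Proof of Proposition 4.3.** Constants in this proof may depend on $\eta$. We have $N=L+1$, and Lemma D.3 gives
$$\gamma_\ell\ge c\omega_\ell\quad(\ell<N),\qquad \gamma_N\le-c\omega_N .$$
Write $\widehat h(\ell)=\int e^{-i\ell\vartheta}\,dh(\vartheta)$, so that $\|h_\ell\|_2^2=2|\widehat h(\ell)|^2$ for $\ell\ge1$.

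Let $p$ be a minimizer. Rotate it so that $\widehat p(N)=1-\varepsilon$ with $0\le\varepsilon\le1$. Let $\pi$ be uniform on the $N$-th roots of unity. Both $p$ and $\pi$ are close. Put $h=p-\pi$ and
$$S=\sum_{r=1}^{N-1}\omega_r|\widehat p(r)|^2+\omega_N\varepsilon .$$
We show that $\beta_n(p)-\beta_n(\pi)\ge cS$.

Write $\ell\ge N$ as $\ell=jN+r$ with $0\le r<N$. Note that $1\le j\le2^{\ell-N}$. From $|e^{ijN\vartheta}-1|\le j|e^{iN\vartheta}-1|$, we obtain
$$|\widehat p(\ell)-\widehat p(r)|\le j\sqrt{2\varepsilon},\qquad 0\le1-\operatorname{Re}\widehat p(jN)\le j^2\varepsilon. \tag{17}$$
Now $\widehat\pi(\ell)$ equals $1$ if $r=0$ and $0$ otherwise, and $\omega_r\ge\omega_N$. Hence
$$|\widehat h(\ell)|^2+\bigl||\widehat p(\ell)|^2-|\widehat\pi(\ell)|^2\bigr|\le Cj^2S/\omega_N .$$
By (14), this gives $[h]^2\le CS$. Separating the degrees up to $N$ from the rest, it also gives
$$Q(p-\sigma)-Q(\pi-\sigma)\ge cS-C\,\frac{\omega_{N+1}}{\omega_N}\,S=(c-o(1))S.$$

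It remains to compare the remainders. By (13),
$$\mathcal R(p)-\mathcal R(\pi)=D\mathcal R(\pi)[h]+O(S/n).$$
Let $\bar h$ be the average of $h$ over the dihedral symmetry group of $\pi$. Invariance gives $D\mathcal R(\pi)[h]=D\mathcal R(\pi)[\bar h]$. The Fourier coefficient of $\bar h$ at $jN$ is $\operatorname{Re}\widehat p(jN)-1$, and its other coefficients vanish. By (14) and (17),
$$[\bar h]\le C\varepsilon\sqrt{\omega_N},\qquad [\pi-\sigma]\le C\sqrt{\omega_N}.$$
Integrating (13) from $\sigma$ to $\pi$ gives $|D\mathcal R(\pi)[\bar h]|\le C\omega_N\varepsilon/n\le CS/n$.

Thus $\beta_n(p)-\beta_n(\pi)\ge cS$, and minimality forces $S=0$. Since $\varepsilon=0$, $p$ is supported on the $N$-th roots of unity. Since $\widehat p(r)=0$ for $0<r<N$, its weights are equal. Every rotation of $\pi$ has the same bias, so all of them are minimizers. ∎

**Proof of Theorem 4.4.** Let $p$ be a minimizer. It is close by Lemma D.2.

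*Step 1: the support is not too small.* Put $M=L-2d$ and $H=\sum_{\ell\le M}(p-\sigma)_\ell$. By (16),
$$\|H\|_2^2\le C\,d_L\omega_L/\omega_M\le CL^{-d-2}.$$
Hence $\|H\|_\infty^2\le\dim\Pi_M\,\|H\|_2^2\le CL^{-3}<1$. For every nonzero $f\in\Pi_{\lfloor L/2\rfloor-d}$, we have $f^2\in\Pi_M$, and so
$$\int f^2\,dp=\int f^2(1+H)\,d\sigma>0 .$$
Restriction to $\operatorname{supp}p$ is therefore injective on $\Pi_{\lfloor L/2\rfloor-d}$. This proves the lower bound for every $\lambda$.

*Step 2: the support has measure zero.* Let $V=\{fp:f\in C(\mathbb S)\}$. If $h\in V$ has mass zero, then $p+sh\in\mathcal P$ for all small $s$ of either sign. Minimality gives
$$D^2\beta_n(p)[h,h]\ge0. \tag{18}$$

The norm $\|h\|_t$ is the norm of the mean embedding of $h$ in the RKHS $\mathcal H_t$ of $\sum_jt^{2-j}G^j$. This kernel is dominated by $\sum_jt^{2-j}(K/\lambda)^j$. Once $\lambda t>e^{4\kappa}$, the latter extends to a reproducing kernel of holomorphic functions on the ball of radius $2$ in $\mathbb C^d$. Every function in $\mathcal H_t$ is thus real analytic on $\mathbb S$.

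Suppose that $\sigma(\operatorname{supp}p)>0$. A function in $\mathcal H_t$ orthogonal to the embeddings of $V$ vanishes on $\operatorname{supp}p$, and hence vanishes identically. So $Y_{L+2}$ is a $\|\cdot\|_t$-limit of elements of $V$. Their masses tend to zero, and subtracting multiples of $p$ makes the masses exactly zero. By (5), inequality (18) extends to $h=Y_{L+2}$. However, (13) and Lemma D.3 give
$$D^2\beta_n(p)[Y_{L+2},Y_{L+2}]=2\gamma_{L+2}+O(\omega_{L+2}/n)<0,$$
a contradiction.

*Step 3: the support is finite.* Assume that the ridge is small, and now take $t=\theta_0n/\Gamma$. By (12), $q_2(Y_\ell)\ge c2^\ell q_1(Y_\ell)$. Since $2^L\asymp n$, there is an integer $C_1$, independent of $n$, such that
$$q_2(Y_\ell)\ge t\,q_1(Y_\ell)>0\qquad\text{for all }\ell>L+C_1.$$

Suppose that $\operatorname{supp}p$ has more than $\dim\Pi_{L+C_1}$ points. Continuous functions with disjoint supports around these points show that $\dim V>\dim\Pi_{L+C_1}$. Some nonzero $h\in V$ therefore annihilates $\Pi_{L+C_1}$. By (3), $q_2(h)\ge tq_1(h)>0$. Lemma C.1 gives $h'\in V$ with
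$$0<\|h'\|_t^2\le8q_2(h'),\qquad\text{and hence}\qquad q_1(h')\le8q_2(h')/t .$$

We next remove the components of low degree. The fixed space $\Pi_{2J}$ lies in $\mathcal H$, and $\|U_p-U\|\le n^{-2}$. The inner products of $L^2(p)$ and $L^2(\sigma)$ on $\Pi_{2J}$ thus differ by $o(1)$. Consequently, there is a polynomial $f(x)=\langle a,\psi_x\rangle$, with $a\in\Pi_{2J}$ and $\|a\|\le C\|m_{h'}\|$, such that
$$h''=h'-fp\in V$$
annihilates $\Pi_{2J}$. In particular, $q_0(h'')=0$.

We have $m_{h''}=m_{h'}-Ua-(U_p-U)a$. The left side is orthogonal to $\Pi_{2J}$, whereas $Ua\in\Pi_{2J}$. Projecting onto $\Pi_{2J}^\perp$ gives
$$q_1(h'')\le(1+o(1))\,q_1(h').$$
For the higher orders,
$$\sum_{j\ge2}t^{2-j}q_j(fp)\le C\|a\|^2\le Cq_1(h')=o(q_2(h')).$$
The triangle inequality now yields $\|h''\|_t^2\le(8+o(1))q_2(h')$ and $q_2(h'')=(1+o(1))q_2(h')$. Thus $0<\|h''\|_t^2\le9q_2(h'')$.

Lemma C.2 and (13) give
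$$D^2\beta_n(p)[h'',h'']\le\Bigl(-\frac1{150n}+\frac C{n^2}\Bigr)\|h''\|_t^2<0,$$
which contradicts (18). Hence $|\operatorname{supp}p|\le\dim\Pi_{L+C_1}$. ∎
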